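# CLUSTER SETS OF THE IMPLICIT NET FOR TRIPLE HIERARCHICAL VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng and Wen solved a triple hierarchical variational inequality by an iterated limit of an implicit net $\{x_{s,t}\}$. We study the viscosity form of this net as $s$ and $t$ tend to zero together. The double limit exists if and only if the two iterated limits exist and agree. We then determine all bounded sets that occur as the set of norm cluster points. In finite dimension they are the compact subsets of a hyperplane that are unions of suitably ordered paths starting at the solution. In infinite dimension no connectedness survives. For bounded nets with a constant contraction in infinite dimension, we also characterize the weak cluster sets, by means of $\frac12$-Hölder paths. In finite dimension, piecewise affine data give a single cluster point, and a bounded cluster set of semialgebraic data is a point or one arc. In contrast, a convex problem in $\mathbf R^3$ with an error bound can give an arc of Hausdorff dimension $3/2$.

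*Mathematics Subject Classification*: 47H09, 47J20, 49J40, 90C25.

*Key words and phrases*: Triple hierarchical variational inequality, Implicit scheme, Double limit, Cluster set, Ordered path.

## 1. Introduction

Throughout, $H\ne\{0\}$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex, with metric projection $P_C$. For a mapping $M:H\to H$ and a closed convex set $D$, put
$$\mathrm{VI}(D,M)=\{z\in D:\langle Mz,y-z\rangle\ge0,\ \forall y\in D\}.$$

Let $f:H\to\mathbf R$ be convex with an $L$-Lipschitzian gradient, and let $\Gamma$ be its set of minimizers over $C$. Let $\mathrm{MEP}(\Theta,\varphi)$ be the solution set of the mixed equilibrium problem
$$x\in C,\qquad \Theta(x,y)+\varphi(y)-\varphi(x)\ge0,\quad\forall y\in C.$$
We impose on $\Theta$ and $\varphi$ the hypotheses of [1, Lemma 2.2] and fix $r>0$. The resolvent $Q=Q_r$ is then firmly nonexpansive, with fixed point set $\mathrm{MEP}(\Theta,\varphi)$.

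**THVI.** Let $S:H\to H$ be nonexpansive and let $V:H\to H$ be a contraction with constant $\rho<1$. Put
$$B=I-S,\quad G=I-V,\quad \Omega=\mathrm{MEP}(\Theta,\varphi)\cap\Gamma,\quad \Xi=\mathrm{VI}(\Omega,B),$$
and assume $\Xi\neq\emptyset$. Find the unique point $x^*\in\mathrm{VI}(\Xi,G)$.

For $s\in(0,\frac12)$ let $\lambda=(2-4s)/L$. The identity $P_C(I-\lambda\nabla f)=sI+(1-s)T_\lambda$ defines a nonexpansive mapping $T_\lambda$. For $t\in(0,1)$, let $x_{s,t}$ be the unique solution of
$$x=s\big(tVx+(1-t)Sx\big)+(1-s)T_\lambda Qx. \tag{1.1}$$
This is scheme (3.3) of Ceng and Wen [1], who proved that $\lim_{t\to0}\lim_{s\to0}x_{s,t}=x^*$. Related nets appear in [2, 3].

The three levels enter (1.1) with weights $1-s$, $s(1-t)$ and $st$. However $(s,t)$ approaches $(0,0)$, each weight is negligible compared with the preceding one. One might therefore expect convergence to $x^*$, but this can fail already in the plane (Remark 3.1). Define the *cluster set*
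$$\mathcal K=\{z\in H: x_{s_n,t_n}\to z\text{ for some }(s_n,t_n)\to(0,0)\},$$
and define the *weak cluster set* $\mathcal K_w$ in the same way with weak convergence. We ask: **which sets can these be?**

The answer is expressed through the relation
$$x\preceq y\iff\langle Gx,y-x\rangle\ge0 .$$
An *ordered path* is a continuous mapping $\gamma:[0,1]\to H$ with $\gamma(a)\preceq\gamma(a')$ whenever $a\le a'$. We prove that the bounded cluster sets in finite dimension are exactly the compact subsets of a hyperplane that are unions of ordered paths starting at $x^*$ (Theorem 3.2). In infinite dimension we classify the bounded norm cluster sets (Theorem 3.3) and, for constant $V$ and bounded nets, the weak cluster sets (Theorem 3.4). Every admissible set is produced by an example that satisfies the error bound used in [1]. We also give a criterion for the double limit (Theorem 3.1) and treat piecewise affine and semialgebraic data in finite dimension (Theorem 3.5).

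## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for norm and weak convergence. Hyperplanes are closed and affine. We use standard facts on monotone operators, conjugate functions and Moreau envelopes from [6].

Put $\eta=1-\rho$ and $E=G-B=S-V$. The mappings $G$ and $E$ are $2$-Lipschitzian, $G$ is $\eta$-strongly monotone, and $B$ is $\frac12$-inverse strongly monotone. In particular, $x\preceq y$ and $y\preceq x$ imply $x=y$. Equation (1.1) can be written as
$$A_sx+(1-t)Bx+tGx=0,\qquad A_s=\frac{1-s}{s}(I-T_\lambda Q), \tag{2.1}$$
where $A_s$ is monotone and vanishes on $\Omega$.

The right side of (1.1) is a contraction with constant $1-st\eta$ that depends continuously on $(s,t)$. Hence the net is continuous, and it lies in a separable subspace. We call the net *bounded* if it is bounded on $(0,\delta)^2$ for some $\delta>0$.

**Lemma 2.1.** (see [1, Corollary 3.1]). *For each $t\in(0,1)$ the norm limit $x_{0,t}=\lim_{s\to0}x_{s,t}$ exists, and $x_{0,t}\to x^*$ as $t\to0$.*

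**Lemma 2.2.** (cf. [8]). *If $M$ is inverse strongly monotone and $z,z'\in\mathrm{VI}(D,M)$, then $Mz=Mz'$ and $\langle Mz,z'-z\rangle=0$.*

*Proof.* Adding the two variational inequalities gives $\langle Mz-Mz',z-z'\rangle\le0$. Thus $Mz=Mz'$, and both inequalities are equalities. ■

So $B$ has a constant value $b$ on $\Xi$, and
$$\langle b,z'-z\rangle=0,\qquad \langle Ez,z'-z\rangle=\langle Gz,z'-z\rangle,\qquad\forall z,z'\in\Xi. \tag{2.2}$$

**Lemma 2.3.** *Let $(s_n,t_n)\to(0,0)$ and let $x_n=x_{s_n,t_n}$ be bounded. Then every weak cluster point of $\{x_n\}$ lies in $\Xi$, $\langle b,x_n-x^*\rangle\to0$, and $Bx_n\to b$. Moreover, $\mathcal K_w$ always lies in a hyperplane.*

*Proof.* By (1.1), $x_n-T_{\lambda_n}Qx_n\to0$. For $p\in\Omega$, firm nonexpansiveness gives
$$\|x_n-Qx_n\|^2\le\|x_n-p\|^2-\|Qx_n-p\|^2\le\|x_n-p\|^2-\|T_{\lambda_n}Qx_n-p\|^2\to0.$$
Since $\lambda_n\to2/L$, it follows that $Qx_n-P_C(I-\frac2L\nabla f)Qx_n\to0$. By the demiclosedness principle, every weak cluster point $z$ lies in $\Omega$.

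Pairing (2.1) with $x_n-p$ yields
$$\langle Bp,x_n-p\rangle\le\langle Bx_n,x_n-p\rangle\le o(1).$$
So $\langle Bp,z-p\rangle\le0$ for all $p\in\Omega$, and $z\in\Xi$ by Minty's lemma. Now (2.2) gives $\langle b,x_n-x^*\rangle\to0$. Taking $p=x^*$, we get
$$\tfrac12\|Bx_n-b\|^2\le\langle Bx_n-b,x_n-x^*\rangle\le o(1).$$

If $b\ne0$, then $\mathcal K_w\subset\Xi$ lies in a hyperplane by (2.2). If $b=0$, then $A_s$ and $B$ vanish at $x^*$, and (2.1) gives $\langle Gx_{s,t},x_{s,t}-x^*\rangle\le0$. Hence
$$\eta\|x_{s,t}-x^*\|^2\le\langle Gx^*,x^*-x_{s,t}\rangle .$$
The net is therefore bounded. Its weak cluster points lie in $\Xi$, so the right side has nonpositive upper limit, and $\mathcal K_w=\{x^*\}$. ■

The next lemma adapts the usual comparison of two points on Browder's curve [7].

**Lemma 2.4.** *Fix $s$.*

*(i) If $t>t'$, $x=x_{s,t}$ and $x'=x_{s,t'}$, then*
$$\langle Ex,x'-x\rangle\ge0,\qquad\langle Ex',x'-x\rangle\ge\eta\|x'-x\|^2 .$$
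*In particular, $\|x'-x\|\le\|Ex'\|/\eta$.*

*(ii) If $t_1>t>t_2$, then $\|x_{s,t}-x_{s,t_1}\|^2\le3\eta^{-2}\|Ex_{s,t_2}\|\,\|x_{s,t_2}-x_{s,t_1}\|$.*

*(iii) If $x_{s,t}$ stays bounded as $t\to0$, then the norm limit $x_{s,0}=\lim_{t\to0}x_{s,t}$ exists.*

*Proof.* (i) By (2.1),
$$(A_s+B)x=-tEx,\qquad(A_s+G)x=(1-t)Ex,$$
and similarly for $x'$. Put $a=\langle Ex,x'-x\rangle$ and $a'=\langle Ex',x'-x\rangle$. Monotonicity of $A_s+B$ and strong monotonicity of $A_s+G$ give
$$ta-t'a'\ge0,\qquad(1-t')a'-(1-t)a\ge\eta\|x'-x\|^2 .$$
Multiplying by $1-t'$ and $t'$, respectively, and adding, we get $(t-t')a\ge0$. The second inequality then gives $a'\ge\eta\|x'-x\|^2$.

(ii) Write $y=x_{s,t}$ and $y_i=x_{s,t_i}$. By (i),
$$\eta\|y-y_1\|^2\le\langle Ey,y-y_2\rangle+\langle Ey,y_2-y_1\rangle\le\|Ey\|\,\|y_2-y_1\|,$$
and $\|Ey\|\le\|Ey_2\|+2\|y-y_2\|\le3\|Ey_2\|/\eta$.

(iii) Choose $t_n\downarrow0$ with $x_{s,t_n}\rightharpoonup y$. By (i), $\langle(A_s+G)x_{s,t},y-x_{s,t}\rangle\ge0$ for every $t$. Hence
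$$\eta\|x_{s,t_n}-y\|^2\le\langle(A_s+G)y,y-x_{s,t_n}\rangle\to0 .$$
By (ii), the whole curve converges to $y$. ■

**Lemma 2.5.** *Let $(s_n,t_n)\to(0,0)$. After passing to a subsequence, there are $t_n'>t_n$ with $t_n'\to0$ and $x_{s_n,t_n'}\to x^*$. If $\{x_{s_n,t_n}\}$ is bounded, the curves*
$$\Lambda_n=\{x_{s_n,t}:t_n\le t\le t_n'\}$$
*are uniformly bounded.*

*In finite dimension, $\mathcal K=\{x^*\}$ implies $x_{s,t}\to x^*$, and boundedness of $\mathcal K$ implies boundedness of the net.*

*Proof.* For each $j\geq2$ choose $n_j>n_{j-1}$ with $t_{n_j}<1/j$ and $\|x_{s_{n_j},1/j}-x_{0,1/j}\|<1/j$, and take $t'_{n_j}=1/j$. The first two assertions follow from Lemmas 2.1 and 2.4(i).

If $\|x_{s_n,t_n}-x^*\|\ge R>0$ for all large $n$, then $\Lambda_n$ eventually meets the sphere of radius $R$ about $x^*$. In finite dimension, $\mathcal K$ then meets this sphere too. This proves the remaining assertions. ■

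In particular, $x^*\in\mathcal K$. Our last lemma approximates an ordered path by a regularization path.

**Lemma 2.6.** *Let $D$ be bounded, closed and convex, and let $\gamma$ be an ordered path in $D$ with $\gamma(0)\in\mathrm{VI}(D,G)$. For every $\varepsilon>0$ there is a convex Lipschitzian function $\phi\ge0$ with the following property. If $\xi(\theta)\in D$ denotes, for $\theta\ge0$, the unique solution of*
$$\theta\big(\phi(\xi')-\phi(\xi)\big)+\langle G\xi,\xi'-\xi\rangle\ge0,\quad\forall\xi'\in D, \tag{2.3}$$
*then $d(\xi(\theta),\gamma([0,1]))\le\varepsilon$ for every $\theta$, and $\xi(\theta)\to\gamma(1)$ as $\theta\to\infty$.*

*Proof.* Strong monotonicity of $G$ gives existence and uniqueness. Let $R=\operatorname{diam}D$ and $M=\sup_D\|G\|$. Given $\delta>0$, choose successive points $p_0=\gamma(0),p_1,\dots,p_N=\gamma(1)$ of the path with $\|p_{i+1}-p_i\|\le\delta$, and put $p_{N+1}=p_N$. Let $C_0=D$ and $C_i=\operatorname{conv}\{p_i,\dots,p_N\}$ for $1\le i\le N$. Then $p_i\in\mathrm{VI}(C_i,G)$ for $0\le i\le N$. For $\beta\in(0,1)$ define
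$$\phi=\sum_{j=1}^N\beta^{2j}d(\cdot,C_j).$$

Fix $\theta$ and write $\xi=\xi(\theta)$. Let $i$ be the largest index in $\{1,\dots,N\}$ with $\theta\beta^{2i}\ge1/\beta$, or $i=0$ if there is none. Then $\theta\beta^{2j}\le\beta$ for $i+2\le j\le N$, while $p_{i+1}\in C_j$ for the other $j$. So $\theta\phi(p_{i+1})\le NR\beta$, and (2.3) gives
$$\theta\phi(\xi)+\langle G\xi,\xi-p_{i+1}\rangle\le NR\beta .$$
It follows that $\langle G\xi,\xi-p_{i+1}\rangle\le NR\beta$ and $d(\xi,C_i)\le(N+M)R\beta$; the latter is trivial if $i=0$. Since $\langle Gp_i,\xi-p_i\rangle\ge-Md(\xi,C_i)$, we obtain
$$\eta\|\xi-p_i\|^2\le\langle G\xi-Gp_i,\xi-p_i\rangle\le NR\beta+M\delta+M(N+M)R\beta .$$
This is at most $\eta\varepsilon^2$ if first $\delta$ and then $\beta$ is chosen small.

Finally, taking $\xi'=p_N$ in (2.3) gives $\theta\beta^{2N}\|\xi-p_N\|\le MR$. ■

## 3. Main Results

We begin with the existence of the double limit.

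**Theorem 3.1.** *The net $\{x_{s,t}\}$ converges in norm as $(s,t)\to(0,0)$ if and only if $x_{s,0}=\lim_{t\to0}x_{s,t}$ exists for all small $s$ and $x_{s,0}\to x^*$ as $s\to0$. The limit is then $x^*$.*

*Proof.* If the double limit exists, it is $x^*$ by Lemma 2.1, and the net is bounded. By Lemma 2.4(iii), $x_{s,0}$ exists for small $s$, and it must tend to $x^*$.

Conversely, fix $t_1$ and let $t_2\to0$ in Lemma 2.4(ii). Letting $s\to0$ afterwards gives
$$\limsup_{s\to0}\ \sup_{t<t_1}\|x_{s,t}-x_{0,t_1}\|^2\le3\eta^{-2}\|Ex^*\|\,\|x^*-x_{0,t_1}\|.$$
Now let $t_1\to0$ and use Lemma 2.1. ■

For the classification, fix a contraction $V$ and a point $x^*\in H$. By a *problem* we mean a THVI with this $V$ whose solution is $x^*$. Call a problem *elementary* if $C=H$, $\Theta=0$, $\varphi=0$, $L=1$, the mapping $S$ is a translation, and
$$\|\nabla f(x)\|\ge\tfrac15\,d(x,\Gamma),\quad\forall x\in H.$$
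Elementary problems satisfy the error bound (iv) of [1, Theorem 3.2]. All our examples come from the following construction.

**Proposition 3.1.** *Let $\gamma_1,\gamma_2,\dots$ be ordered paths starting at $x^*$ whose union is a bounded subset of a hyperplane $\Pi$. There is an elementary problem with a bounded net such that:*

*(a) there are integers $n(s,t)$ with $n(s,t)\to\infty$ and $d\big(x_{s,t},\gamma_{n(s,t)}([0,1])\big)\to0$ as $(s,t)\to(0,0)$;*

*(b) $x_{s_n,t_n}-\gamma_n(1)\to0$ for some sequence $(s_n,t_n)\to(0,0)$.*

*Proof.* The scheme commutes with a change of origin, so assume $x^*=0$ and $\Pi=e^\perp$ with $\|e\|=1$. Let $D$ be the closed convex hull of the paths. Then $0\in\mathrm{VI}(D,G)$. Apply Lemma 2.6 to $\gamma_n$ with $\varepsilon=1/n$, obtaining $\phi_n$ and $\xi_n(\theta)$.

**Step 1.** *Construction of the data.*

For $n\geq1$ choose a nonzero smooth function $\chi_n\ge0$ with compact support in $(2^{-n-1},2^{-n})$, so small that $\max|\chi_n''|\cdot\sup_D\phi_n\le2^{-n}$. Put
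$$\Phi(\xi,\sigma)=-\frac{\sigma^2}{2}+\sum_{n\ge1}\chi_n(\sigma)\phi_n(\xi),\qquad\xi\in D,\ \sigma\in\mathbf R.$$
This function is convex and continuous in $\xi$. It is of class $C^2$ in $\sigma$, with $\Phi(\xi,0)=\partial_\sigma\Phi(\xi,0)=0$ and $-\frac32\le\partial_\sigma^2\Phi\le-\frac12$. Define
$$\psi(\xi+ye)=\sup_{\sigma\in\mathbf R}\{\sigma y+\Phi(\xi,\sigma)\},\qquad\xi\in D,\ y\in\mathbf R,$$
and $\psi=+\infty$ outside $D+\mathbf Re$. Then $\psi$ is proper, convex and lower semicontinuous, and $y^2/3\le\psi(\xi+ye)\le y^2$. Let
$$f(x)=\min_w\{\psi(w)+\tfrac12\|x-w\|^2\},\qquad Sx=x+e,\qquad C=H,\qquad\Theta=0,\qquad\varphi=0.$$

The gradient of $f$ is $1$-Lipschitzian, and $\nabla f(x)\in\partial\psi(x-\nabla f(x))$. Also, $f=0$ on $D$ and $f\ge\frac15d(\cdot,D)^2$. Hence $\Omega=\Gamma=D$, and the error bound follows from $f(x)\le\|\nabla f(x)\|\,d(x,D)$. Since $B=-e$ is orthogonal to $D$, we have $\Xi=D$. So the solution is $0$ and the problem is elementary.

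**Step 2.** *Reduction to (2.3).*

Write $x=x_{s,t}$, $g=\nabla f(x)$ and $\alpha=s/(2-4s)$. Here $A_s=\alpha^{-1}\nabla f$, so (2.1) becomes
$$g=\alpha\big((1-t)e-tGx\big). \tag{3.1}$$
Write $x-g=\xi+ye$ with $\xi\in D$, and put $\sigma=\langle g,e\rangle$. The subgradient inequality reads
$$\psi(\xi'+y'e)-\sigma y'\ge\psi(\xi+ye)-\sigma y-\alpha t\langle Gx,\xi'-\xi\rangle,\quad\forall\xi'\in D,\ y'\in\mathbf R.$$
By conjugacy, the minimum of the left side over $y'$ is $\Phi(\xi',\sigma)$, attained only at $y'=-\partial_\sigma\Phi(\xi',\sigma)$. Taking first $\xi'=\xi$ and then a general $\xi'$, we find that $|y|\le\frac32|\sigma|$ and
$$\Phi(\xi',\sigma)-\Phi(\xi,\sigma)+\alpha t\langle Gx,\xi'-\xi\rangle\ge0,\quad\forall\xi'\in D. \tag{3.2}$$

With $M=\sup_D\|G\|$, we have
$$\|x-\xi\|\le\tfrac52\|g\|\le\tfrac52\alpha\big(1+M+2\|x-\xi\|\big).$$
For $s\le\frac18$ this gives $\|x-\xi\|\le5(1+M)s$, for every $t$. In particular, the net is bounded.

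**Step 3.** *Proof of (a) and (b).*

By (3.1), $\sigma=\alpha(1+O(t))$ uniformly in $s\le\frac18$. For small $s$ and $t$, define $n=n(s,t)$ by $2^{-n-1}<\sigma\le2^{-n}$. Then $n(s,t)\to\infty$.

Put $\theta=\chi_n(\sigma)/(\alpha t)$. Inequality (3.2) is now (2.3) for $\phi_n$, with $Gx$ in place of $G\xi$. Testing it with $\xi_n(\theta)$, testing the inequality for $\xi_n(\theta)$ with $\xi$, and adding, we get
$$\eta\|\xi-\xi_n(\theta)\|\le\|Gx-G\xi\|\le2\|x-\xi\|.$$
Thus $\|x_{s,t}-\xi_n(\theta)\|=O(s)$ uniformly, and (a) follows from Lemma 2.6.

For (b), choose $s_n$ so that $\alpha_n=s_n/(2-4s_n)$ satisfies $\chi_n(\alpha_n)>0$. Then $s_n\to0$. For each large $n$, letting $t\to0$ with $s=s_n$ gives $\sigma\to\alpha_n$ and $\theta\to\infty$, so $\xi_n(\theta)\to\gamma_n(1)$. It remains to take $t_n$ small enough. ■

Below, a *recurrent dense sequence* in a separable set is a sequence in which every member of some countable dense subset appears infinitely often.

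**Theorem 3.2.** *Let $\dim H<\infty$. A bounded set $X$ is the cluster set of some problem if and only if*

*(i) $X$ is closed, contains $x^*$ and lies in a hyperplane;*

*(ii) for every $z\in X$ there is an ordered path in $X$ from $x^*$ to $z$.*

*The problem can be taken elementary. Conditions (i) and (ii) also hold for unbounded cluster sets.*

*Proof.* **Step 1.** *Necessity.*

The set $\mathcal K$ is closed, so (i) follows from Lemmas 2.3 and 2.5. Let $z=\lim x_{s_n,t_n}$. By Blaschke's selection theorem, we may assume that the curves $\Lambda_n$ of Lemma 2.5 converge in the Hausdorff metric. Their limit $\Lambda$ is compact and connected, and $\{x^*,z\}\subset\Lambda\subset\mathcal K\subset\Xi$.

Let $y=\lim x_{s_n,\tau_n}$ and $y'=\lim x_{s_n,\tau_n'}$ be points of $\Lambda$. If $\tau_n\ge\tau_n'$ infinitely often, then Lemma 2.4(i) and (2.2) give $y\preceq y'$. For any three points of $\Lambda$, the corresponding parameters are in a fixed order along a subsequence. So the three points can be listed as $y_1,y_2,y_3$ with $y_i\preceq y_j$ for $i<j$. Together with antisymmetry, this shows that $\preceq$ is a linear order on $\Lambda$. Its least element is $x^*$ and its greatest is $z$.

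The relation $\preceq$ is closed, so the order topology on $\Lambda$ is coarser than the metric topology. It is Hausdorff and $\Lambda$ is compact, so the two topologies agree. A connected separable linearly ordered space with two distinct endpoints is order isomorphic to $[0,1]$. This gives the path if $z\ne x^*$. If $z=x^*$, take a constant path.

**Step 2.** *Sufficiency.*

Let $\{z_n\}$ be a recurrent dense sequence in $X$, and let $\gamma_n$ be an ordered path in $X$ from $x^*$ to $z_n$. Apply Proposition 3.1. Part (a) gives $\mathcal K\subset X$. Part (b) shows that the closed set $\mathcal K$ contains every $z_n$. ■

Thus a cluster set in finite dimension is always arcwise connected. In infinite dimension the connecting paths can escape along an orthonormal sequence. Put $H_+=\{y:x^*\preceq y\}$. This is a closed half-space, or all of $H$ if $Gx^*=0$.

**Theorem 3.3.** *Let $\dim H=\infty$. A bounded set $X$ is the cluster set of some problem if and only if it is closed and separable, and $x^*\in X\subset H_+\cap\Pi$ for some hyperplane $\Pi$. The problem can be taken elementary.*

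*Proof.* Necessity follows from Lemmas 2.3 and 2.5, the inclusion $\Xi\subset H_+$, and the continuity of the net.

Conversely, let $e$ be a normal of $\Pi$ and let $\{z_n\}$ be a recurrent dense sequence in $X$. Put $v_n=z_n-x^*$ and $\ell_n=\|v_n\|$. Choose an orthonormal sequence $\{e_n\}$ with $e_n$ orthogonal to $e$, $Gx^*$ and $v_n$. With $c=\eta/6$, define
$$\gamma_n(a)=x^*+av_n+c\ell_na(1-a)e_n .$$

These paths lie in a bounded part of $\Pi$. To see that they are ordered, let $a<a'$. Then $\gamma_n(a')-\gamma_n(a)$ is a positive multiple of $w=v_n+c\ell_n(1-a-a')e_n$. We have
$$\langle G(x^*+av_n),v_n\rangle\ge\eta a\ell_n^2,\qquad|\langle G(x^*+av_n),e_n\rangle|\le2a\ell_n,$$
and $\|G\gamma_n(a)-G(x^*+av_n)\|\le2ca\ell_n$. Hence
$$\langle G\gamma_n(a),w\rangle\ge a\ell_n^2\big(\eta-2c-2c(1+c)\big)\ge0 .$$

Apply Proposition 3.1. Part (b) gives $X\subset\mathcal K$. By (a), any $z\in\mathcal K$ is the norm limit of points $\gamma_{n_k}(a_k)$ with $n_k\to\infty$. Since $e_{n_k}\rightharpoonup0$,
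$$c\ell_{n_k}a_k(1-a_k)=\langle\gamma_{n_k}(a_k)-x^*,e_{n_k}\rangle\to0 .$$
The distance from $\gamma_n(a)$ to $\{x^*,z_n\}$ is at most $(2+c)\ell_na(1-a)$. Therefore $z\in X$. ■

For example, $\mathcal K$ can consist of two points, or be a Cantor set. For constant $V$, the weak cluster set of a bounded net cannot be either of these: it is path connected even in the norm topology.

**Theorem 3.4.** *Let $\dim H=\infty$ and let $V\equiv u$ be constant. A set $X$ is the weak cluster set of some problem with a bounded net if and only if*

*(i) $X$ is weakly compact and separable, and $x^*\in X\subset H_+\cap\Pi$ for some hyperplane $\Pi$;*

*(ii) there is $m>0$ such that every $z\in X$ is joined to $x^*$ by a path $w:[0,1]\to X$ satisfying*
$$\|w(a)-w(a')\|^2\le m|a-a'|,\quad\forall a,a'\in[0,1]. \tag{3.3}$$

*The problem can be taken elementary.*

*Proof.* Place the origin at $u$, so that $G=I$. Then
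$$x\preceq y\iff\|y-x\|^2\le\|y\|^2-\|x\|^2 . \tag{3.4}$$

**Step 1.** *Necessity.*

The net lies eventually in a ball of a separable subspace, on which the weak topology is compact and metrizable. Together with Lemmas 2.3 and 2.5, this gives (i). Let $m$ be an upper bound for $\|x_{s,t}\|^2$ near $(0,0)$.

Suppose $x_{s_n,t_n}\rightharpoonup z$, and take the curves $\Lambda_n$ of Lemma 2.5. By Lemma 2.3,
$$\varepsilon_n=\sup_{x,x'\in\Lambda_n}|\langle Bx,x'-x\rangle|\to0 .$$
If $x'$ has a smaller parameter than $x$, then Lemma 2.4(i) gives $\langle x,x'-x\rangle\ge-\varepsilon_n$. Consequently,
$$\|x'-x\|^2\le\big|\|x'\|^2-\|x\|^2\big|+2\varepsilon_n,\quad\forall x,x'\in\Lambda_n .$$

Put $y_n(0)=x_{s_n,t_n'}$ and $y_n(1)=x_{s_n,t_n}$. For $0<a<1$, use connectedness to choose $y_n(a)\in\Lambda_n$ with
$$\|y_n(a)\|^2=(1-a)\|y_n(0)\|^2+a\|y_n(1)\|^2.$$
For large $n$ we have $\|y_n(a)-y_n(a')\|^2\le m|a-a'|+2\varepsilon_n$. Along a diagonal subsequence, $y_n(a)\rightharpoonup w(a)\in\mathcal K_w$ for all rational $a$. Weak lower semicontinuity of the norm gives (3.3) for rational arguments. Since $\mathcal K_w$ is closed, $w$ extends to the required path.

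**Step 2.** *Sufficiency.*

Let $e$ be a normal of $\Pi$, let $R=\sup_{x\in X}\|x\|$, and let $\{z_n\}$ be a recurrent dense sequence in $X$. Take a path from $x^*$ to $z_n$ as in (ii). Its image is norm compact, so it lies within $1/n$ of a finite-dimensional subspace $F_n$ containing $e$ and $x^*$. Let $w_n$ be its orthogonal projection onto $F_n$. Then $w_n$ starts at $x^*$, satisfies (3.3), and stays in $H_+\cap\Pi$ and in the ball of radius $R$.

Choose an orthonormal sequence $\{e_n\}$ with $e_n\perp F_n$. Put $k=m+1$ and $c=R^2+(k+2R\sqrt m)^2$, and lift the path by
$$y_n(a)=w_n(a)+h_n(a)e_n,\qquad h_n(a)=\sqrt{c+ka-\|w_n(a)\|^2}.$$
Then $\|y_n(a)\|^2=c+ka$. For $a<a'$,
$$|h_n(a')-h_n(a)|\le\frac{k(a'-a)+2R\sqrt{m(a'-a)}}{2\sqrt{c-R^2}}\le\frac12\sqrt{a'-a}.$$
Thus $\|y_n(a')-y_n(a)\|^2\le k(a'-a)$, and $y_n$ is ordered by (3.4).

Let $\gamma_n$ run along the segment from $x^*$ to $y_n(0)$ and then along $y_n$. The segment consists of the points $p_\theta=x^*+\theta e_n$, $0\le\theta\le h_n(0)$, and is ordered. The function $\theta\mapsto\langle p_\theta,y_n(a)-p_\theta\rangle$ is concave and is nonnegative at both endpoints. Hence $\gamma_n$ is ordered.

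The paths $\gamma_n$ lie in a bounded part of $\Pi$, so Proposition 3.1 applies. Every point of $\gamma_n$ differs by a bounded multiple of $e_n$ from a point within $1/n$ of $X$. Since $e_n\rightharpoonup0$, part (a) gives $\mathcal K_w\subset X$. Part (b) shows that the closed set $\mathcal K_w$ contains every $z_n$. ■

Algebraic structure in the data reduces these possibilities sharply. A continuous mapping of $\mathbf R^d$ is *piecewise affine* if it is affine on each of finitely many polyhedra covering $\mathbf R^d$.

**Theorem 3.5.** *Let $H=\mathbf R^d$.*

*(a) If $C$ is a polyhedron and $\nabla f$, $Q$, $S$ are piecewise affine, then $x_{s,t}\to x^*$ as $(s,t)\to(0,0)$, for every contraction $V$.*

*(b) If $C$, $\nabla f$, $Q$, $S$, $V$ are semialgebraic and $\mathcal K$ is bounded, then $z^\sharp=\lim_{s\to0}\lim_{t\to0}x_{s,t}$ exists. Moreover, $\mathcal K$ is the image of one ordered path of finite length from $x^*$ to $z^\sharp$.*

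*Proof.* (a) Let $z\in\mathcal K$ and $v=x^*-z$. Suppose $M$ is monotone, piecewise affine and constant on $[z,x^*]$. We claim that
$$\langle Mx-Mz,v\rangle\le0\quad\text{for all }x\text{ near }z. \tag{3.5}$$
Indeed, $M(z+h)=Mz+M'(h)$ for small $h$, where $M'$ is positively homogeneous and monotone, and $M'(v)=0$. So $\langle M'(h),h-av\rangle\ge0$ for all $a>0$. Letting $a\to\infty$ proves the claim.

By Lemma 2.2, (3.5) applies to $I-Q$, $\nabla f$ and $B$. In each case $\langle Mz,v\rangle=0$.

Let $x=x_{s,t}$ tend to $z$ along a sequence with $(s,t)\to(0,0)$, and put $w=P_C(Qx-\lambda\nabla f(Qx))$. Both $Qx$ and $w$ tend to $z$, and
$$sA_sx=(1-s)(x-Qx)+\lambda\nabla f(Qx)+\nu,$$
where $\nu$ lies in the normal cone $N_C(w)$. Since $C$ is a polyhedron, eventually $N_C(w)\subset N_C(z)$, and so $\langle\nu,v\rangle\le0$. Hence eventually $\langle A_sx,v\rangle\le0$ and $\langle Bx,v\rangle\le0$.

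By (2.1), $\langle Gx,v\rangle\ge0$. In the limit this gives $z\preceq x^*$. Since also $x^*\preceq z$, we have $z=x^*$. Lemma 2.5 completes the proof.

(b) We use the Tarski–Seidenberg theorem, the curve selection lemma, and the fact that a semialgebraic function of one variable is monotone on some interval $(0,\delta)$; see [9]. The net and $\mathcal K$ are semialgebraic. For each $z\in\mathcal K$, curve selection gives a semialgebraic function $t_z(s)\to0$ with $x_{s,t_z(s)}\to z$ as $s\to0$. The difference of two such functions has constant sign for small $s$. By Lemma 2.4(i) and (2.2), any two points of $\mathcal K$ are therefore comparable.

The net is bounded by Lemma 2.5. So $x_{s,0}$ exists for small $s$. Being bounded and semialgebraic, it has a limit $z^\sharp\in\mathcal K$. Lemma 2.4(i) and (2.2) give $z\preceq z^\sharp$ for all $z\in\mathcal K$.

Take an ordered path in $\mathcal K$ from $x^*$ to $z^\sharp$, as provided by Theorem 3.2. For $z\in\mathcal K$, the closed sets $\{y:y\preceq z\}$ and $\{y:z\preceq y\}$ cover its image, and both meet it. By connectedness, the image contains their only common point $z$. Thus the image is $\mathcal K$. Finally, a compact semialgebraic arc has finite length. ■

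Without such structure, even a single arc can be a fractal.

**Corollary 3.1.** *Let $d\ge2$. Among all THVIs in $\mathbf R^d$ with constant $V$ whose cluster set is an arc, the largest Hausdorff dimension of the cluster set is $\min\{d/2,\,2\}$. It is attained by an elementary problem.*

*Proof.* By Theorem 3.2, such an arc is the union of at most two ordered paths in a hyperplane. Replacing the value of $V$ by its projection onto the hyperplane does not change $\preceq$ there. Take this projection as the origin.

By (3.4), each path can be parametrized by $\|y\|^2$ and is then $\frac12$-Hölder. So its dimension is at most $2$. For $d=2$ the arc is a segment. For $d=3$, consider a part of the path bounded away from the origin. A parameter interval of length $\delta$ is mapped into the intersection of a planar annulus of width $O(\delta)$ with a disc of radius $\sqrt\delta$. This set is covered by $O(\delta^{-1/2})$ discs of radius $\delta$. Hence the dimension is at most $3/2$.

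For attainment take $V=0$. If $d=2$, a radial segment suffices. For $d\geq3$, let $h=(h_1,h_2):[0,1]\to[0,1]^2$ be Hilbert's curve, which is surjective, $\frac12$-Hölder and measure preserving [10].

- If $d=3$, let $\nu(a)$ be a bi-Lipschitz image of $h_1(a)$ in the unit circle of a plane through $0$.
- If $d\ge4$, let $\nu(a)$ be a bi-Lipschitz image of $h(a)$ in the unit sphere of a three-dimensional subspace.

Choose the bi-Lipschitz mapping with a small enough image and Lipschitz constant that $\|\nu(a)-\nu(a')\|^2\le|a-a'|$. The path $\gamma(a)=\exp(a)\nu(a)$ is ordered, because for $\delta=a'-a\in[0,1]$,
$$\exp(\delta)\langle\nu(a),\nu(a')\rangle\ge(1+\delta)(1-\delta/2)\ge1 .$$
By Theorem 3.2, its image is the cluster set of an elementary problem with $x^*=\gamma(0)$.

For $d\ge4$, the radial projection of this arc contains a bi-Lipschitz copy of a square, so its dimension is at least $2$.

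For $d=3$, the arc is bi-Lipschitz equivalent to the graph of $h_1$. If $J$ and $J'$ are intervals of length $\delta$, then $h$ maps $\{a\in J:h_1(a)\in J'\}$ into a rectangle with sides $\delta$ and $O(\sqrt\delta)$. This set therefore has measure $O(\delta^{3/2})$. The mass distribution principle [11] gives dimension at least $3/2$. ■

**Remark 3.1.** The arc in Theorem 3.5(b) can be nontrivial. Take $C=H=\mathbf R^2$, $\Theta=0$, $\varphi=0$, $V=0$ and $Sx=x+(0,1)$. Let $f$ be the Moreau envelope of the function equal to $y^2/(2+2\xi)$ for $0\le\xi\le1$ and to $+\infty$ otherwise.

The calculation in Step 2 of Proposition 3.1 applies with $\Phi(\xi,\sigma)=-(1+\xi)\sigma^2/2$ and $|y|\le2|\sigma|$. Since $\sigma\sim\alpha\sim s/2$, inequality (3.2) gives
$$x_{s,t}=\Big(\min\Big\{1,\frac{s}{4t}\Big\},\,0\Big)+o(1)\quad\text{as }(s,t)\to(0,0).$$
Thus $x^*=(0,0)$, $z^\sharp=(1,0)$, and $\mathcal K$ is the segment between them.

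## 4. Concluding Remarks

The closest earlier work known to us is that of Cianciaruso, Colao, Muglia and Xu [5]. They showed that the two-parameter net of Moudafi and Maingé [4] need not have a joint limit. In that net the ratio of the two small weights is unrestricted, so the priority of the upper levels can be reversed. In (1.1) the priority is always respected, and every cluster point solves the first two levels.

The papers [1, 2, 3] establish iterated limits. Convergence results for diagonal methods, such as [12, 13, 14], rely on conditions relating the parameters to each other or to the data. We are not aware of an earlier classification of the cluster sets. Theorems 3.2–3.4 show that the error bound of [1] places no restriction on which bounded sets occur. Theorem 3.5(a) shows that for piecewise affine data the implicit scheme needs no relation between $s$ and $t$.

Several ingredients have precedents. For constant $V$, the relation $\preceq$ is the half-space condition of Haugazeau's method (see [6]). Weights on widely separated scales are a standard way to encode a hierarchy [12]. Nested convex sets were used by Bolte and Pauwels [15] to construct, among other examples, a Tikhonov path of infinite length. Lemma 2.6 uses these last two ideas to approximate an arbitrary ordered path.

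The general scheme (3.1) of [1] has further parameters $F$, $\mu$ and $\gamma$, which we have fixed so that $\mu F=I$ and $\gamma=1$. In the notation of that paper, $\gamma\le\tau\le\mu\eta$, and $\mu F-\gamma S$ is strongly monotone unless $\gamma=\tau=\mu\eta$. These equalities force $\kappa=\eta$, so that $F$ is a multiple of the identity plus a constant. For any other $F$, the second level already has a unique solution.

We have not classified unbounded cluster sets. They obey a further constraint: if $v$ is a recession direction of $\Xi$, then monotonicity and (2.2) give $\langle A_sx,v\rangle\le0$ and $\langle Bx,v\rangle\le0$ for all $x$. Hence $\langle Gz,v\rangle\ge0$ for all $z\in\mathcal K$. We also leave open the form of Theorem 3.4 for a nonconstant contraction.
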